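# Approximate Regularization Paths with Variational Inequalities and the Worst-Case Complexity of Lasso

Claude

*Autonomous unpublished manuscript*

## Abstract

Regularized regression is usually solved for many values of the regularization parameter. The exact Lasso path can have exponentially many segments. Known bounds for approximate paths depend on the range of the parameter, which can be arbitrarily large even in dimension two. In this paper, we determine the worst-case complexity of the approximate path. For every design matrix of rank $d$ and every response, $O(d/\sqrt\varepsilon)$ solutions suffice to be optimal within a factor $1+\varepsilon$ at all parameters in $(0,\infty)$. This order is optimal for Lasso, even among piecewise linear paths. The upper bound holds for all symmetric convex losses and penalties of polynomial growth. Its proof takes from Sasvi screening the idea of plugging the solution at one parameter into the variational inequality at another, and applies it to distant parameters. For Lasso, one singular value decomposition identifies in advance where new solutions are needed. Symmetry cannot be dropped: the nonnegative Lasso can require exponentially many segments even for a factor-two approximation.

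## 1 Introduction

Many methods for high dimensional regression take the form
$$F(\lambda)=\min_{\beta}P_\lambda(\beta),\qquad P_\lambda(\beta)=L(y-X\beta)+\lambda\,\Omega(\beta),\tag{1}$$
where $X\in\mathbb R^{n\times p}$, $y\in\mathbb R^n$ and $\lambda>0$. Lasso [17] has $L(z)=\frac12\|z\|_2^2$ and $\Omega(\beta)=\|\beta\|_1$. A good $\lambda$ is rarely known beforehand, so one computes a path of solutions. Results on the size of this path fall into two categories.

The first concerns the exact Lasso path, which is piecewise linear. In practice it has about $\min(n,p)$ segments [4, 14]. Mairal and Yu [11] showed that it can have $(3^p+1)/2$ segments. See [16] for a version with polynomial bit length, and [5] for support vector machines.

The second concerns approximate paths. An **$\varepsilon$-path with $N$ segments** is a partition of $(0,\infty)$ into $N$ intervals, with a map $\lambda\mapsto\beta(\lambda)$ that is affine on each interval and satisfies
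$$P_\lambda(\beta(\lambda))\le(1+\varepsilon)F(\lambda)\qquad\text{for all }\lambda>0.\tag{2}$$
Mairal and Yu proved that $O(\log(\lambda_{\max}/\lambda_{\min})/\sqrt\varepsilon)$ segments suffice, where $\lambda_{\max}$ and $\lambda_{\min}$ are the extreme kinks of the exact path. This ratio is not bounded by any function of $n$ and $p$. The bounds in [6, 7, 12] also depend on a parameter range or on the size of the data.

These works leave open whether some polynomial in the dimension and $1/\varepsilon$ bounds the number of segments for all data. In particular, does the empirical rule of $O(\min(n,p))$ segments hold in the worst case at every fixed accuracy? We answer both questions affirmatively. Let $d=\operatorname{rank}(X)\le\min(n,p)$.

1. Every instance has an $\varepsilon$-path with $O(d/\sqrt\varepsilon)$ constant segments (Theorem 2).
2. For Lasso, an $\varepsilon$-path can be computed from one singular value decomposition and $O(d/\sqrt\varepsilon+d\log p)$ exact solves (Theorem 3).
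3. Some Lasso instances need a number of affine segments of order $d/\sqrt\varepsilon$ (Theorem 4).
4. With the constraint $\beta\ge0$, exponentially many segments can be needed at $\varepsilon=1$ (Theorem 5).

The main tool comes from the Sasvi screening rule of Liu, Zhao, Wang and Ye [10]. They exchange the solutions at two parameters in the two optimality conditions, in order to locate one solution near the other. We use the same exchange to show that changes of the fit at distant parameters are linearly independent.

**Notations.** Throughout, $0<\varepsilon\le1$. For each $\lambda$ we fix a minimizer $\beta_\lambda$ of Eq. (1) and write
$$r_\lambda=y-X\beta_\lambda,\qquad a(\lambda)=L(r_\lambda),\qquad b(\lambda)=\Omega(\beta_\lambda).$$
For $j\in\mathbb Z$, let $\lambda_j=2^j$. The symbols $\beta_j,r_j,a_j,b_j,F_j$ denote values at $\lambda_j$. The interval $[\lambda_j,\lambda_{j+1}]$ is called *octave $j$*.

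## 2 The Proposed Bound

Our analysis rests on a simple fact. A square matrix is nonsingular if each diagonal entry exceeds the sum of the absolute values of the other entries in its row. Hence a matrix of rank $d$ has no such principal submatrix of size $d+1$.

We build a matrix of rank at most $d$ with one row and one column per octave. Its diagonal measures how much the solution changes in each octave, and the variational inequalities make its other entries decay geometrically. Thus few octaves can carry much change. The three subsections give the optimality conditions, the count of active octaves, and the construction of the path.

### 2.1 The Optimality Conditions

We assume that $L:\mathbb R^n\to[0,\infty)$ and $\Omega:\mathbb R^p\to[0,\infty)$ are convex, and that for some $\kappa\ge1$ and some integer $q\ge1$,
$$L(sz)\le\kappa|s|^qL(z),\qquad \Omega(s\beta)\le\kappa|s|^q\,\Omega(\beta)\qquad\text{whenever }|s|\ge1.\tag{3}$$
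Negative $s$ is allowed, so Eq. (3) expresses both approximate symmetry and polynomial growth.

With $\kappa=1$ and $q=2$, the condition holds for seminorms, squared seminorms, the Huber loss, and sums of these. This covers Lasso, group Lasso, fused Lasso, SLOPE, the nuclear norm, and the elastic net with a fixed mixing ratio. The quantile loss at level $\tau$ satisfies it with $\kappa=\max\{\tau/(1-\tau),(1-\tau)/\tau\}$.

Minimizers exist under Eq. (3) (Lemma 4 in Supplement A). If $F(\lambda)=0$ for some $\lambda$, then one vector is optimal for all $\lambda$, so we assume $F>0$. By Eq. (1), $F(\lambda)$ is nondecreasing and $F(\lambda)/\lambda$ is nonincreasing. For $\mu<\lambda$, comparing $\beta_\mu$ and $\beta_\lambda$ in the two objectives gives
$$\mu\,[b(\mu)-b(\lambda)]\le a(\lambda)-a(\mu)\le\lambda\,[b(\mu)-b(\lambda)].\tag{4}$$
Hence $a$ is nondecreasing and $b$ is nonincreasing.

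Since $0\in\partial P_\lambda(\beta_\lambda)$ and both functions are finite, there is a dual vector $g_\lambda$ with $g_\lambda\in\partial L(r_\lambda)$ and $X^Tg_\lambda\in\lambda\,\partial\Omega(\beta_\lambda)$. Equivalently, it satisfies the variational inequalities
$$L(z)\ge L(r_\lambda)+\langle g_\lambda,z-r_\lambda\rangle\qquad\forall z,\tag{5}$$
$$\lambda\Omega(\beta)\ge\lambda\Omega(\beta_\lambda)+\langle g_\lambda,X(\beta-\beta_\lambda)\rangle\qquad\forall\beta.\tag{6}$$
We write $g_j$ for $g_{\lambda_j}$.

### 2.2 Counting the Active Octaves

We plug the solution at $\mu$, rescaled and with both signs, into the variational inequalities at $\lambda$.

**Lemma 1.** *We have*
$$|\langle g_\lambda,r_\mu\rangle|\le4\kappa q\,F(\lambda)\left(\frac{F(\mu)}{F(\lambda)}\right)^{1/q}\qquad\text{if }\mu\le\lambda,\tag{7}$$
$$|\langle g_\lambda,X\beta_\mu\rangle|\le4\kappa q\,F(\lambda)\left(\frac{\lambda F(\mu)}{\mu F(\lambda)}\right)^{1/q}\qquad\text{if }\mu\ge\lambda.\tag{8}$$

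The change of the fit across octave $j$ can be written in two ways:
$$v_j=r_{j+1}-r_j=X\beta_j-X\beta_{j+1}.\tag{9}$$
The first form lets us apply Eq. (7) when the octave lies below $\lambda$. The second lets us apply Eq. (8) when it lies above $\lambda$.

Define the *activity* of octave $j$ by
$$m_j=\frac{a_{j+1}-a_j}{F_{j+1}}\in[0,1].$$
Plugging $z=r_j$ into Eq. (5) at $\lambda_{j+1}$ gives
$$\langle g_{j+1},v_j\rangle\ge m_jF_{j+1}.\tag{10}$$
Eq. (10) bounds the diagonal of our matrix from below, and Lemma 1 bounds the other entries from above.

**Theorem 1.** *Let $c_0=2q\,(11+\log_2(\kappa q))$. For all $X$ and $y$,*
$$\sum_{j\in\mathbb Z}\sqrt{m_j}\le c_0\,d .$$

The proofs of Lemma 1 and Theorem 1 are given in Supplement A.

### 2.3 Path Construction

The next two lemmas turn activities into segments.

**Lemma 2.** *Starting from octave $j$, repeatedly bisect every interval $[\mu,\lambda]$ for which $(\lambda-\mu)[b(\mu)-b(\lambda)]>\varepsilon F_j$. This takes at most $6\sqrt{m_j/\varepsilon}$ bisections. On each final interval, the solution at the left endpoint satisfies Eq. (2).*

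**Lemma 3.** *Consider a finite or infinite run of consecutive octaves whose activities sum to at most $\varepsilon/8$. Then a single vector satisfies Eq. (2) on the whole run.*

Lemma 3 does not depend on the length of the run. This is what removes the parameter range from the bound.

**Theorem 2.** *Under Eq. (3), for all $X$ and $y$ there is an $\varepsilon$-path with at most*
$$\frac{12\,c_0\,d}{\sqrt\varepsilon}+1$$
*constant segments. For Lasso one may take $c_0=48$.*

The proofs of Lemmas 2 and 3 and Theorem 2 are given in Supplement B. We add two observations.

Firstly, the bound does not involve the number of features, the conditioning of $X$, or the response. It needs neither general position nor uniqueness of the solutions.

Secondly, for the squared loss we have $g_\lambda=r_\lambda$, and Eq. (6) gives
$$P_\lambda(\beta)-F(\lambda)\ge\tfrac12\|X\beta-X\beta_\lambda\|_2^2.\tag{11}$$
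Thus an $\varepsilon$-path reproduces the fitted values within $\sqrt{2\varepsilon F(\lambda)}$ at every $\lambda$.

## 3 Comparison with Existing Approaches

### 3.1 Comparison with Sasvi

For Lasso, let $\theta_\lambda=r_\lambda/\lambda$. Liu et al. [10] use the dual variational inequality
$$\langle\theta_\lambda-y/\lambda,\ \theta-\theta_\lambda\rangle\ge0\qquad\text{for all }\theta\text{ with }\|X^T\theta\|_\infty\le1 .$$
It is equivalent to $\langle\theta,X\beta_\lambda\rangle\le\|\beta_\lambda\|_1$. They plug in $\theta=\theta_\mu$ and exchange the two parameters. The result is a region containing $\theta_\mu$, which is small when $\mu$ is close to $\lambda$.

The point $-\theta_\mu$ is feasible as well, so $|\langle r_\mu,X\beta_\lambda\rangle|\le\mu\|\beta_\lambda\|_1$. This two-sided inequality is strongest when $\mu\ll\lambda$. Lemma 1 extends it to Eq. (3) and adds its counterpart for the loss.

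### 3.2 Comparison with the Bound of Mairal and Yu

The order of the bound in [11] follows from Lemma 2 by the relaxation $m_j\le1$, which charges $O(1/\sqrt\varepsilon)$ segments to every octave between the extreme kinks. Theorem 1 replaces the number of these octaves by $O(d)$.

The gain is unbounded. For $X=\operatorname{diag}(1,s)$ and $y=(1,1)$, the logarithm in [11] is $\log(1/s)$, which diverges as $s\to0$, while $d=2$. Accuracy in [11] is measured by the relative duality gap, and Eq. (2) implies their condition by strong duality.

### 3.3 Comparison with Other Approaches

Giesen et al. [6, 7] approximate parameterized problems to additive accuracy. The rate $1/\sqrt\varepsilon$, with a matching lower bound for piecewise constant paths, appears in [7]. Ndiaye et al. [12] extend such grids to further losses. Lemma 2 is a version of this known argument, which is related to the sandwich algorithm [15]. In these works the constants depend on the data and on the parameter interval.

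Approximate Pareto sets [13] have size polynomial in the bit length of the input. Li and Singer [9] bound the exact path polynomially after a random perturbation of the design. Theorem 2 needs no bound on the bit length and no randomness.

## 4 Sure Reuse Intervals

Theorem 1 does not say where the active octaves are. For Lasso, they can be located before any Lasso problem is solved.

Let $d\ge1$, and let $\sigma_1,\dots,\sigma_d$ be the nonzero singular values of $X$. Define
$$K_i^2=\min_\beta\ \|y-X\beta\|_2^2+\sigma_i^2\|\beta\|_2^2,\qquad\alpha_i=\sigma_iK_i,\qquad\Delta_j=\min_i|j-\log_2\alpha_i| .$$
The $K_i$ are ridge regression values, so one singular value decomposition gives all of them in closed form.

**Theorem 3.** *For Lasso, let $D=2\log_2(616\,p/\varepsilon)$. Then:*

1. *$m_j\le11\,p\,2^{-\Delta_j/2}$ for every $j$.*
2. *The octaves with $\Delta_j>D$ form at most $d+1$ runs. On each run, a single vector satisfies Eq. (2).*
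3. *An $\varepsilon$-path can be computed with $O(d/\sqrt\varepsilon+d\log p)$ exact Lasso solves. At most one of them is the limiting problem of finding a least squares solution of minimum $\ell_1$ norm.*

The proof of Theorem 3 is given in Supplement C. Thus the parameter needs a fine grid only within a factor $\operatorname{poly}(p/\varepsilon)$ of the $d$ values $\alpha_i$. In each gap between these windows, one solution can be reused, however long the gap is.

## 5 Worst-Case Instances

We now test the bound on two explicit families.

**Lasso.** The first family is built from a two-dimensional instance whose fitted values zigzag about $1/\sqrt\varepsilon$ times. We place $\lfloor d/2\rfloor$ copies at separated scales.

**Theorem 4.** *For every $d\ge2$ and $\varepsilon\le10^{-5}$, there is a Lasso instance with $n=\operatorname{rank}(X)=d$ and $p=O(d/\sqrt\varepsilon)$ for which every $\varepsilon$-path has at least $d/(2000\sqrt\varepsilon)$ segments.*

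The proof is given in Supplement D. By Theorems 2 and 4, the worst-case complexity over designs of rank $d$ is $\Theta(d/\sqrt\varepsilon)$. In the worst case, affine segments improve on constant ones by at most a constant factor.

**Nonnegative Lasso.** The second family concerns Lasso with the constraint $\beta\ge0$, which is also imposed on the path. This constraint violates the symmetry in Eq. (3).

**Theorem 5.** *For every $k\ge1$, there is a nonnegative Lasso instance with $n=3k+1$ and $p=5k$ for which every $1$-path has at least $2^k/3$ segments.*

The proof is given in Supplement E. It applies the folding construction of Ben-Tal and Nemirovski [2] (see also [8]) to a hyperbola. Similar recursions with very large coefficients were used for central paths in [1]. Our coefficients have exponentially many bits, so Theorem 5 concerns bounds in terms of the dimension alone. On the same data, ordinary Lasso has a $1$-path with $O(k)$ segments.

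## 6 Conclusion

The exact Lasso path can be exponentially long, but at relative accuracy $\varepsilon$ its worst-case complexity is $\Theta(d/\sqrt\varepsilon)$. The argument has three parts: variational inequalities at distant parameters, a rank bound on the active octaves, and a grid adapted to their activities. It applies to approximately symmetric convex losses and penalties of polynomial growth.

The guarantee concerns objective values and, for the squared loss, fitted values. It does not control supports or individual coefficients. The hinge and logistic losses do not satisfy Eq. (3) and are not covered. We also leave open the case of $k$ independent regularization parameters, where $(d/\sqrt\varepsilon)^k$ is a natural guess.

# Supplementary Material

## A Proof of Theorem 1

We begin with a technical lemma.

**Lemma 4.** *Eq. (1) has a minimizer for every $\lambda>0$. The functions $a$ and $b$ have finite limits $a(0),b(0)$ and $a(\infty),b(\infty)$. Each of these two pairs equals $(L(y-X\beta),\Omega(\beta))$ for some vector $\beta$.*

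**Proof.** If $L$ or $\Omega$ is bounded on a ray from the origin, then by Eq. (3) it is bounded on the whole line. By convexity it is then constant along every parallel line. Hence each of the functions $L(y-X\cdot)$, $\Omega$ and $P_\lambda$ is constant along all of its recession directions. Each therefore has compact sublevel sets modulo a subspace of constancy, and attains its minimum.

Let $\beta^L$ minimize $L(y-X\cdot)$ and let $\beta^\Omega$ minimize $\Omega$. Comparing $\beta_\lambda$ with these vectors gives $b(\lambda)\le\Omega(\beta^L)$ and $a(\lambda)\le L(y-X\beta^\Omega)$. So the monotone functions $a,b$ are bounded, and all $\beta_\lambda$ lie in one sublevel set of $P_1$. Modulo the common subspace of constancy, they have limit points as $\lambda\to0$ and as $\lambda\to\infty$. Continuity of $L$ and $\Omega$ completes the proof. $\square$

**Proof of Lemma 1.** Let $h\ge0$ be convex and satisfy the growth condition in Eq. (3). Suppose that $w\in\partial h(x)$, $h(x)\le H$, and $h(z)\le\rho H$ with $0<\rho\le1$.

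Testing the subgradient inequality at $(1+1/q)x$ gives
$$\langle w,x\rangle\le q\,h\big((1+1/q)x\big)\le e\kappa qH .$$
Testing it at $\pm\rho^{-1/q}z$ gives
$$\pm\rho^{-1/q}\langle w,z\rangle\le h(\pm\rho^{-1/q}z)+\langle w,x\rangle\le\kappa H+e\kappa qH .$$
Therefore $|\langle w,z\rangle|\le4\kappa qH\rho^{1/q}$. We apply this twice with $H=F(\lambda)$.

For Eq. (7), take $h=L$, $x=r_\lambda$, $w=g_\lambda$, $z=r_\mu$ and $\rho=F(\mu)/F(\lambda)$.

For Eq. (8), take $h=\lambda\Omega$, $x=\beta_\lambda$, $w=X^Tg_\lambda$, $z=\beta_\mu$ and $\rho=\lambda F(\mu)/(\mu F(\lambda))$. Here we use $\Omega(\beta_\mu)\le F(\mu)/\mu$.

In both cases $\rho\le1$, by the monotonicity of $F(\lambda)$ and of $F(\lambda)/\lambda$. $\square$

Now we prove Theorem 1. Dyadic differences such as $v_j$ are familiar from real interpolation [3]. Here we use them for a rank bound. Let
$$w_j=\big(2^{-j/2}F_{j+1}\big)^{1/q},\qquad M_{ij}=\frac{w_i}{w_j}\cdot\frac{\langle g_{i+1},v_j\rangle}{F_{i+1}}\qquad(i,j\in\mathbb Z).$$
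All $v_j$ lie in the range of $X$, so every finite submatrix of $M$ has rank at most $d$. By Eq. (10), $M_{jj}\ge m_j$.

For $j<i$, apply Eq. (7) to $r_j$ and $r_{j+1}$, and use $F_j\le F_{j+1}$. This gives
$$\frac{|\langle g_{i+1},v_j\rangle|}{F_{i+1}}\le8\kappa q\left(\frac{F_{j+1}}{F_{i+1}}\right)^{1/q}.$$
For $j>i$, apply Eq. (8) to $X\beta_j$ and $X\beta_{j+1}$, and use $F_j\le F_{j+1}$ and $2^{1/q}\le2$. This gives
$$\frac{|\langle g_{i+1},v_j\rangle|}{F_{i+1}}\le12\kappa q\left(\frac{2^{\,i-j}F_{j+1}}{F_{i+1}}\right)^{1/q}.$$
Since $w_i/w_j=2^{(j-i)/(2q)}(F_{i+1}/F_{j+1})^{1/q}$, both cases yield
$$|M_{ij}|\le16\kappa q\;2^{-|i-j|/(2q)}\qquad(i\ne j).$$

Fix an integer $l\ge1$ and a residue class modulo $2ql$. Within this class, the off-diagonal entries of any row have absolute sum at most
$$\frac{32\kappa q}{2^l-1}\le64\kappa q\,2^{-l}.$$
If $d+1$ indices in the class had $m_j>64\kappa q\,2^{-l}$, they would give a strictly diagonally dominant submatrix of rank $d+1$, which is impossible. Summing over the classes,
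$$\#\{j:m_j>64\kappa q\,2^{-l}\}\le2ql\,d.\tag{12}$$

Sort the positive activities in nonincreasing order and divide them into blocks of $2qd$ terms, numbered $l=0,1,\dots$. By Eq. (12), each activity in block $l$ is at most $\min\{1,64\kappa q\,2^{-l}\}$. Hence
$$\sum_j\sqrt{m_j}\le2qd\left(\lceil\log_2(64\kappa q)\rceil+\frac1{1-2^{-1/2}}\right)\le2qd\,\big(11+\log_2(\kappa q)\big).\qquad\square$$

## B Proof of Theorem 2

We first prove the two lemmas. By Eq. (4) and $F_{j+1}\le2F_j$,
$$\lambda_j(b_j-b_{j+1})\le a_{j+1}-a_j=m_jF_{j+1}\le2m_jF_j.\tag{13}$$

**Proof of Lemma 2.** Let $[\mu,\lambda]$ be a final interval and let $t\in[\mu,\lambda]$. By Eq. (4),
$$P_t(\beta_\mu)-F(t)=a(\mu)-a(t)+t[b(\mu)-b(t)]\le(t-\mu)[b(\mu)-b(t)]\le\varepsilon F_j\le\varepsilon F(t).$$

An interval at depth $l$ has length $2^{-l}\lambda_j$. It is bisected only if $b$ drops across it by more than $2^l\varepsilon F_j/\lambda_j$. Put $x=2m_j/\varepsilon$. By Eq. (13), at most $\min\{2^l,x2^{-l}\}$ intervals are bisected at depth $l$.

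The depths with $2^l\le\sqrt x$ contribute at most $2\sqrt x$ bisections, and so do the remaining depths. The total is at most $4\sqrt x\le6\sqrt{m_j/\varepsilon}$. $\square$

**Proof of Lemma 3.** Let $I\subseteq(0,\infty)$ be the union of the octaves, with endpoints $0\le\lambda_-<\lambda_+\le\infty$. Put $A=a(\lambda_-)$ and $B=b(\lambda_+)$. By monotonicity, $F(\lambda)\ge A+\lambda B$ on $I$.

Eq. (13) and the monotonicity of $F(\lambda)$ and $F(\lambda)/\lambda$ give
$$a_{j+1}-a_j\le2m_jF(\lambda)\qquad\text{if }\lambda\ge\lambda_j,$$
$$\lambda(b_j-b_{j+1})\le2m_j\frac{\lambda F_{j+1}}{\lambda_{j+1}}\le2m_jF(\lambda)\qquad\text{if }\lambda\le\lambda_{j+1}.$$
Summing over the relevant octaves of the run, we get for every $\lambda\in I$
$$a(\lambda)-A\le\tfrac\varepsilon4F(\lambda),\qquad\lambda\,[b(\lambda)-B]\le\tfrac\varepsilon4F(\lambda).$$
Adding these inequalities shows $F(\lambda)\le2(A+\lambda B)$. Substituting back gives
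$$\lambda B\le A\ \Rightarrow\ a(\lambda)\le(1+\varepsilon)A,\qquad\lambda B\ge A\ \Rightarrow\ b(\lambda)\le(1+\varepsilon)B.\tag{14}$$

We choose a parameter $\lambda^*$ according to three cases.

**Case 1.** If $\lambda B=A$ for some $\lambda\in I$, let $\lambda^*$ be such a value.

**Case 2.** If $\lambda B>A$ throughout $I$, let $\lambda^*=\lambda_-$. Then $a(\lambda^*)=A$.

**Case 3.** If $\lambda B<A$ throughout $I$, let $\lambda^*=\lambda_+$. Then $b(\lambda^*)=B$.

In each case Eq. (14) gives $a(\lambda^*)\le(1+\varepsilon)A$ and $b(\lambda^*)\le(1+\varepsilon)B$, after passing to the limit if $\lambda^*\in\{0,\infty\}$. Let $\beta$ be the solution at $\lambda^*$, or the limiting vector from Lemma 4. For all $\lambda\in I$,
$$P_\lambda(\beta)\le(1+\varepsilon)(A+\lambda B)\le(1+\varepsilon)F(\lambda).\qquad\square$$

Now we prove Theorem 2. The activities are summable by Theorem 1. Scan the octaves upwards from $-\infty$. Mark an octave when the activity accumulated since the previous mark, including its own, first exceeds $\varepsilon/8$.

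Each mark closes a group of octaves with $\sum\sqrt{m_j}\ge\sqrt{\sum m_j}>\sqrt{\varepsilon/8}$, and these groups are disjoint. By Theorem 1, the number $J$ of marks is at most $3c_0d/\sqrt\varepsilon$.

The unmarked octaves form at most $J+1$ runs, each of total activity at most $\varepsilon/8$. Lemma 3 covers each run with one segment. Lemma 2 covers the marked octaves with at most $J+6c_0d/\sqrt\varepsilon$ segments. The total is at most $12c_0d/\sqrt\varepsilon+1$.

For Lasso, $\kappa=1$ and $q=2$ give $c_0=48$. $\square$

## C Proof of Theorem 3

**Part 1.** Let $s(\lambda)=\lambda/\sqrt{F(\lambda)}$. Since $F(\lambda)/\lambda$ is nonincreasing,
$$s(\lambda)/s(\mu)\ge\sqrt{\lambda/\mu}\qquad\text{for }\lambda\ge\mu.\tag{15}$$

We first compare $s(\alpha_i)$ with $\sigma_i$. Note that $K_i>0$, because $F>0$ forces $y\neq0$. Every $\beta$ satisfies $\|y-X\beta\|_2^2\ge K_i^2/2$ or $\sigma_i\|\beta\|_1\ge K_i/\sqrt2$. Hence $F(\alpha_i)\ge K_i^2/4$. Evaluating $P_{\alpha_i}$ at the ridge minimizer gives $F(\alpha_i)\le(\frac12+\sqrt p)K_i^2$. Therefore
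$$\frac1{2p^{1/4}}\le\frac{s(\alpha_i)}{\sigma_i}\le2p^{1/4}.$$
Write $s=s(\lambda_j)$. Together with Eq. (15), this implies for every $i$
$$\frac{\sigma_i^2}{s^2}+\frac{s^2}{\sigma_i^2}\ge\frac{2^{\Delta_j}}{4\sqrt p}.\tag{16}$$

Let $u=v_j/\sqrt{F_j}$, and let $c_1,\dots,c_d$ be its coordinates along the left singular vectors of $X$. We use both forms in Eq. (9).

Since $\|X^Tr_\lambda\|_\infty\le\lambda$, the first form gives $\|X^Tu\|_2\le3\sqrt p\,s$.

Since $\|\beta_j-\beta_{j+1}\|_2\le2b_j\le2F_j/\lambda_j$, the second gives $u=Xz$ with $\|z\|_2\le2/s$.

It follows that
$$\sum_ic_i^2\left(\frac{\sigma_i^2}{s^2}+\frac{s^2}{\sigma_i^2}\right)\le9p+4\le13p .$$
By Eq. (16), $\|u\|_2^2\le52\,p^{3/2}\,2^{-\Delta_j}$. Finally, Eq. (10) with $g_{j+1}=r_{j+1}$ and $\|r_{j+1}\|_2^2\le2F_{j+1}$ gives
$$m_j\le\sqrt2\,\|u\|_2\le11\,p\,2^{-\Delta_j/2}.$$

**Part 2.** The indices with $\Delta_j\le D$ form a union of $d$ integer intervals, so the other indices form at most $d+1$ runs. No value $\log_2\alpha_i$ lies within the span of a run. Thus an index at distance $l$ from the nearest finite end of its run has $\Delta_j\ge D+l$. The total activity of a run is therefore at most
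$$11p\cdot\frac{2\cdot2^{-D/2}}{1-2^{-1/2}}\le77\,p\,2^{-D/2}=\frac\varepsilon8,$$
and Lemma 3 applies.

**Part 3.** There are at most $d(2D+1)$ octaves with $\Delta_j\le D$. Solve at their endpoints and apply Lemma 2 to each. By Theorem 1, the bisections need at most $288\,d/\sqrt\varepsilon$ further solves.

For every remaining run, the numbers $A$ and $B$ in the proof of Lemma 3 are now known. Indeed, $a(0)$ is the least squares loss and $b(\infty)=0$. One solve at $\lambda^*$ completes the run. For $\lambda^*=0$ we use a least squares solution of minimum $\ell_1$ norm, and for $\lambda^*=\infty$ we use $\beta=0$.

Since $D=O(\log p+1/\sqrt\varepsilon)$, the stated count follows. $\square$

## D Proof of Theorem 4

Let $N=\lfloor1/(304\sqrt\varepsilon)\rfloor\ge1$ and $h=1/N$.

**The two-dimensional instance.** Let $y^0=(1,0)$. Let $X^0$ have the columns
$$x_u=\frac{(u,1)}{1+u^2/2},\qquad u\in\{2,2+h,\dots,3\}.$$
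For a grid point $u$ and $\xi\in[0,h/2]$, define
$$\theta=\Big(u+\xi,\ 1-\frac{u^2}2-u\xi\Big),\qquad t=\frac{u^3}2+(1+u^2)\xi,\qquad s=\frac{u^2}2-1+u\xi>0 .$$
Direct computation gives $ty^0-\theta=s\,(u,1)$. For every grid point $u'$, it also gives
$$\langle(u',1),\theta\rangle=1+\frac{u'^2}2-\frac{(u'-u)^2}2+(u'-u)\xi .$$
Since $u'-u$ is a multiple of $h$ of absolute value at most $1$, we get $0\le\langle x_{u'},\theta\rangle\le1$, with $\langle x_u,\theta\rangle=1$. These are the Lasso optimality conditions at the parameter $1/t$. The optimal fit there is $(s/t)(u,1)$.

Fix a grid point $u<3$ and consider
$$t_0=\frac{u^3}2,\qquad t_1=t_0+\frac{(1+u^2)h}2,\qquad t_2=\frac{(u+h)^3}2 .$$
Then $t_0<t_1<t_2$, and the parameters $\mu_l=1/t_l$ lie in $[2/27,1/4]$.

Let $\phi(f)=\langle(1,-u),f\rangle$. The optimal fits at $\mu_0$ and $\mu_1$ have $\phi=0$. The optimal fit at $\mu_2$ has $\phi\ge h/4$, because $(x^2-2)/x^3\ge1/4$ on $[2,3]$. Moreover,
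$$\frac{\mu_1-\mu_2}{\mu_0-\mu_1}\le\frac{t_2-t_1}{t_1-t_0}\le\frac{27}5-1<5 .$$

Suppose that a function affine in $\mu$ lies within $2\sqrt\varepsilon$ of all three optimal fits. Its $\phi$-values are then correct within $\eta=2\sqrt{10\varepsilon}$. Extrapolating from $\mu_0$ and $\mu_1$, its $\phi$-value at $\mu_2$ is at most $11\eta$. Hence $h/4\le12\eta$, that is,
$$h\le96\sqrt{10\varepsilon}<304\sqrt\varepsilon .$$
This contradicts the choice of $h$, so no such affine function exists.

**Combining the copies.** Let $X$ be block diagonal with blocks $8^{-i}X^0$ and responses $2^{-i}y^0$, for $i=1,\dots,\lfloor d/2\rfloor$. If $d$ is odd, add a $1\times1$ identity block with zero response. Let $F^0$ be the optimal value of the two-dimensional instance. Rescaling the coefficients of block $i$ by $4^i$ shows that
$$F(\lambda)=\sum_i4^{-i}F^0(16^i\lambda).$$
Since $y^0=5.5\,x_3-3\,x_2$, we have $F^0(\mu)\le\min\{1/2,\ 8.5\mu\}$. So whenever $16^i\lambda\in[2/27,1/4]$,
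$$F(\lambda)\le\sum_{j\ge i}\frac{4^{-j}}2+\frac{8.5}4\sum_{j<i}4^{-j}16^{\,j-i}<2\cdot4^{-i}.$$
By Eqs. (2) and (11), the fit of an $\varepsilon$-path in block $i$, multiplied by $2^i$, is then within $2\sqrt\varepsilon$ of the optimal two-dimensional fit.

Consequently, no segment contains all three parameters $16^{-i}\mu_0$, $16^{-i}\mu_1$ and $16^{-i}\mu_2$. There are $\lfloor d/2\rfloor N$ such triples, and they span intervals with disjoint interiors. The number of segments is therefore at least
$$\lfloor d/2\rfloor\,N\ge\frac d3\cdot\frac1{608\sqrt\varepsilon}\ge\frac d{2000\sqrt\varepsilon}.\qquad\square$$

## E Proof of Theorem 5

**A polyhedron.** Let $U_0=W_0=1$ and $c_j=2^{2^{j-1}}$. For $j=1,\dots,k$, impose on nonnegative variables $U_j,W_j$ the constraints
$$U_j\ge\frac{W_{j-1}}{c_j},\qquad W_j\ge\frac{W_{j-1}}{c_j},\qquad U_j+W_j\ge c_jU_{j-1}+\frac{W_{j-1}}{c_j}.\tag{17}$$
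With $w=W_{j-1}/c_j$, we have $(U_j-w)(W_j-w)\ge0$. Hence
$$U_jW_j\ge w\,(U_j+W_j-w)\ge U_{j-1}W_{j-1},$$
so $U_kW_k\ge1$ on the polyhedron.

Conversely, suppose $(U_{j-1},W_{j-1})=(2^x,2^{-x})$ with $|x|<2^{j-1}$. Then $(U_j,W_j)=(2^{x'},2^{-x'})$ satisfies Eq. (17) for both choices $x'=\pm(x+2^{j-1})$. By induction, $(U_k,W_k)=(2^x,2^{-x})$ is attainable for every odd $x$ with $|x|<2^k$.

Let $G(\lambda)$ be the minimum of $\frac12U_k^2+\lambda W_k$ over the polyhedron. The function $\frac12U^2+\lambda/U$ is minimized at $U=\lambda^{1/3}$. Therefore, at the $2^k$ test parameters $\lambda=8^x$,
$$G(8^x)=\tfrac32\cdot4^x\qquad(x\text{ odd},\ |x|<2^k).\tag{18}$$

**Reduction to the nonnegative Lasso.** With $3k$ slack variables, Eq. (17) becomes a system $Ez=e$, $z\ge0$, of $3k$ equations in $5k$ variables. For $\delta>0$, let
$$F_\delta(\lambda)=\min_{z\ge0}\ \tfrac12U_k^2+\frac{\|Ez-e\|_2^2}{2\delta}+\lambda\Big(W_k+\delta\sum\nolimits'z_i\Big),$$
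where $\sum'$ runs over all coordinates except $W_k$. After rescaling those coordinates by $\delta$, this is a nonnegative Lasso with $n=3k+1$ and $p=5k$.

Fix $\lambda$. Let $z^*$ be a minimizer for $G(\lambda)$. Let $\nu$ be a Lagrange multiplier for $Ez=e$, which exists because all constraints are affine. Then
$$G(\lambda)-\tfrac\delta2\|\nu\|_2^2\le F_\delta(\lambda)\le G(\lambda)+\lambda\delta\|z^*\|_1 .$$
Choose $\delta$ so small that $0.9\,G\le F_\delta\le1.1\,G$ at all test parameters.

**Counting segments.** On a segment of a nonnegative affine path, the objective value is a polynomial $Q(\lambda)$ of degree at most two. Suppose that a segment of a $1$-path contains four consecutive test parameters $\lambda,R\lambda,R^2\lambda,R^3\lambda$, where $R=64$. Put $Q_l=Q(R^l\lambda)/G(\lambda)$. By Eq. (18),
$$0.9\cdot16^l\le Q_l\le2.2\cdot16^l\qquad(l=0,1,2,3).$$
With $S=1+R+R^2$, every polynomial of degree at most two satisfies
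$$Q_3+RS\,Q_1=S\,Q_2+R^3Q_0,$$
as one checks on the three monomials. The left side exceeds $921\,S$. The right side is at most $2.2\,(256+64)\,S=704\,S$, a contradiction.

Each segment thus contains at most three test parameters, so at least $2^k/3$ segments are needed. $\square$
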